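\documentclass[a4paper,10pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PE}{\widetilde{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PSD}{\mathcal{PSD}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\bw}{\bar w}
\newcommand{\bq}{\bar q}
\newcommand{\ba}{\bar a}

\title{\bf Sum-of-Squares Lower Bounds for Nonnegative Signals\\
and Their Application to $l_2$ Gain Analysis of\\
Random Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
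\maketitle

\begin{abstract}
In this paper, we ask how far sum-of-squares (SOS) relaxations of copositive
programming can exploit the nonnegativity of signals. We consider the
recurrent network $x(k+1)=\Win\Phi(x(k))+v(k)$ with $n$ rectified linear units
and independent Gaussian weights of mean $-\kappa/n\le0$ and variance
$\sigma^2/n$. For fixed $\sigma$ and $\kappa$, the following holds with
probability tending to one as $n\to\infty$. If $\sigma<1/\sqrt2$, an SOS
certificate of degree two proves an $l_2$ gain bound independent of $n$. If
$\sigma>1/\sqrt2$, no SOS certificate of degree at most $n^{1/50}$ proves a gain
below $n^{1/50}$, whatever the order of system lifting. Yet for every $\sigma$
the true gain is bounded independently of $n$ once $\kappa$ is large enough,
and an exact copositive condition proves such a bound. For the positive $l_2$
induced norm of a class of Gaussian linear systems, the same relaxations
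asymptotically return the ordinary $l_2$ induced norm. Both lower bounds come
from a random vector whose low-order moments are consistent with the
nonnegativity of any small set of its entries.
\end{abstract}

\section{Introduction}

Upper bounds on $l_2$ gains are a basic tool of feedback system analysis, and
they are usually computed by semidefinite programming (SDP). When some signals
in the loop are nonnegative, better bounds are possible. Ebihara et al.\
\cite{E1} introduced the positive $l_2$ induced norm of linear time-invariant
(LTI) systems, bounded it by copositive programming (COP) and system lifting,
and applied it to recurrent neural networks (RNNs) with rectified linear units
(ReLUs). Since COP is intractable, they replaced the copositive cone by the sum
of the positive semidefinite and nonnegative cones. They proposed two ways to
reduce the resulting conservatism: SDP hierarchies for the copositive cone, and
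richer multipliers for ReLU.

Both kinds of tools are available. Sum-of-squares (SOS) hierarchies approximate
the copositive cone arbitrarily well \cite{Parrilo,dKP}. Copositive multipliers
have been combined with Zames--Falb multipliers \cite{E2}, and lifted and
dynamic multipliers for ReLU are given in \cite{N1,N2}. General SOS
certificates for neural feedback systems appear in \cite{Korda,NP}. It is
natural to ask how much these refinements gain on a typical large network. Two
obstacles stand in the way of an answer.
\begin{itemize}
\item[(i)] A negative answer has to cover all lifting orders, storage functions
and multipliers at once, at high levels of a hierarchy that is exact in the
limit.
\item[(ii)] ReLU is described by sign conditions together with complementarity
equations. A dual solution has to satisfy both, although no true trajectory
behaves like it.
\end{itemize}
We overcome the first obstacle by adding rare large jumps to a Gaussian vector.
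The result is far from nonnegative, but its moments do not reveal this
(Theorem~\ref{th:basic}). We overcome the second by a rounding that enforces
complementarity and maps polynomials to polynomials of no higher degree.

The main result, Theorem~\ref{th:main}, concerns RNNs without leakage whose
weights are independent Gaussian variables of mean $-\kappa/n\le 0$ and variance
$\sigma^2/n$. As $n\to\infty$, SOS certificates of degree up to $n^{1/50}$ prove
a gain bound independent of $n$ when $\sigma<1/\sqrt2$, and fail to do so when
$\sigma>1/\sqrt2$. For $\kappa=0$, the classical circle criterion already
reaches this threshold. The failure is due to the relaxation. The true gain
stays bounded for $\sigma\le3/4$, and for arbitrarily large $\sigma$ if $\kappa$
is large enough (Theorem~\ref{th:true}). In both cases exact COP proves a bound
independent of $n$ (Theorem~\ref{th:lossless}). We obtain a parallel result for
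the positive $l_2$ induced norm of Gaussian systems (Corollary~\ref{co:norm}).

The closest earlier work is that of Bandeira, Kunisky and Wein \cite{BKW} on
nonnegative principal component analysis \cite{MR}. They showed that the
degree-two relaxation asymptotically returns the largest eigenvalue, and gave
evidence that no efficient algorithm certifies more. We borrow their use of a
large eigenspace shifted by a small constant vector. Theorem~\ref{th:static}
extends their conclusion from degree two to copositivity certificates of degree
$n^{1/50}$. SOS lower bounds of polynomial degree are known for Boolean
variables \cite{GJJPR}, by a different method. Moment matching by Gaussian
quadrature is a known device for statistical lower bounds \cite{DKS}. In control
theory, Kharitenko \cite{Kh} has shown that the O'Shea--Zames--Falb test can
fail on stable Lur'e systems. We are not aware of earlier SOS lower bounds for
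gain analysis of random networks.

Our notation is as follows. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_2$ for the $l_2$ norm and for induced norms, and $w_\tau$ for the
truncation of a signal $w$ after time $\tau$. Inequalities between vectors are
entrywise, and $e:=n^{-1/2}(1,\dots,1)^T\in\R^n$. The abbreviation w.h.p.\ means
with probability tending to one as $n\to\infty$. For random vectors,
$X\simeq_dX'$ means that $\E f(X)=\E f(X')$ for all polynomials $f$ of degree at
most $d$. Finally, $\Gamma_a$ is a random variable with density proportional to
$u^{a-1}\exp(-u)$ on $u>0$.

\section{Copositive Programming and SOS Relaxations}

\subsection{Inner Approximations of the Copositive Cone}

Let $\PSD_m$, $\NN_m$ and $\COP_m$ be the cones of symmetric $m\times m$
matrices $Q$ that are, respectively, positive semidefinite, entrywise
nonnegative, and copositive ($y^TQy\ge0$ for all $y\ge0$).

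\begin{definition}
We denote by $\cP_d$ the set of finite sums of terms $y^\alpha p(y)^2$, where
$y^\alpha$ is a monomial, $p$ is a real polynomial, and each term has degree at
most $d$. For $d\ge2$, we denote by $\cS_m^d$ the set of symmetric $Q$ such that
$\psi(y)\,y^TQy\in\cP_d$ for some $\psi\in\cP_{d-2}$ that is positive on
$\R_+^m\setminus\{0\}$.
\end{definition}

We have $\PSD_m+\NN_m\subset\cS_m^2\subset\cS_m^3\subset\dots\subset\COP_m$. The
choice $\psi=(\sum_iy_i)^{d-2}$ shows that $\cS_m^d$ contains level $d-2$ of the
hierarchies in \cite{Parrilo,dKP}. By P\'olya's theorem, if $y^TQy>0$ on
$\R_+^m\setminus\{0\}$, then $(\sum_iy_i)^ry^TQy$ has nonnegative coefficients
for some $r$; see \cite{dKP}.

\subsection{Basic Properties of Quadratures and Random Projections}

Let $X$ be a real random variable with a density and finite moments. Its
$d$-point Gaussian quadrature \cite{Szego} is a random variable $X^{[d]}$ with
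$d$ values and $X^{[d]}\simeq_{2d-1}X$. These values are the eigenvalues of the
$d\times d$ Jacobi matrix of $X$. Hence the smallest and largest values are the
extrema of
\begin{equation}\label{eq:ray}
\E[Xp(X)^2]\,/\,\E[p(X)^2]\qquad(p\ne0,\ \deg p<d).
\end{equation}
For a standard normal $g$, the Jacobi matrix has zero diagonal and off-diagonal
entries $\sqrt j$. For $\Gamma_a$, it has diagonal entries $a+2j$ and
off-diagonal entries $\sqrt{j(j+a-1)}$. In both cases $j<d$. Gershgorin's
theorem and the positivity of $\Gamma_a$ give
\begin{equation}\label{eq:nodes}
|g^{[d]}|\le2\sqrt d,\qquad
0\le\Gamma_a^{[d]}\le4d\ \ (a\le1),\qquad
\Gamma_a^{[d]}\ge a/2\ \ (a\ge20d).
\end{equation}

We also use the Johnson--Lindenstrauss estimate \cite[Sec.~5.3]{V}, in polarized
form. Let $O\in\R^{n\times\nu}$, $\nu\ge\sqrt n$, be uniformly distributed among
the matrices with orthonormal columns. For any $3n$ or fewer fixed vectors $c_i$
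with $|c_i|\le2$, w.h.p.
\begin{equation}\label{eq:JL}
\Bigl|\frac n\nu\,c_i^TOO^Tc_j-c_i^Tc_j\Bigr|\le C_0\sqrt{\frac{\log n}{\nu}}
\qquad\text{for all }i,j,
\end{equation}
where $C_0\ge1$ is an absolute constant.

\section{$l_2$ Induced Norm Analysis for Nonnegative Inputs}

\subsection{Problem Description}

Consider the LTI system
\[
G:\quad x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+Dw(k)
\]
with $A$ Schur stable and $n$ inputs. Its positive $l_2$ induced norm
$\|G\|_{2+}$ is the supremum of $\|z\|_2$ over $w\ge0$ with $\|w\|_2=1$ and
$x(0)=0$. Splitting an input into its positive and negative parts gives
$\|G\|_2/\sqrt2\le\|G\|_{2+}\le\|G\|_2$; cf.\ \cite{E3}.

Let $\hat w$ stack $w(0),\dots,w(N-1)$. The lifted condition of \cite{E1} asks
for $P\succeq0$ and $Q\in\COP_{Nn}$ such that
\begin{equation}\label{eq:lmi}
x(N)^TPx(N)-x(0)^TPx(0)+\hat w^TQ\hat w
+\sum_{k=0}^{N-1}\bigl(|z(k)|^2-\gamma^2|w(k)|^2\bigr)
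\end{equation}
is a negative definite form in $(x(0),\hat w)$. Let $\gamma_{N,d}$ be the
infimum of the $\gamma>0$ for which this holds with $Q\in\cS_{Nn}^d$. By
\cite{E1}, $\|G\|_{2+}\le\gamma_{N,d}\le\|G\|_2$. We want to know where in this
interval $\gamma_{N,d}$ lies.

\subsection{Basic Results}

We begin in one dimension. A rare positive jump can hide the negative values of
a Gaussian variable from its moments.

\begin{lemma}\label{le:one}
Let $g$ be centered Gaussian with variance $\vartheta\in(0,1]$, and let
$J=\beta\Gamma_a$ be independent of $g$, where $a\in(0,1]$ and $\beta\ge1$. If
$a\beta^3\mu\ge d^3$, then $-\mu\le(g+J)^{[d]}\le6\beta d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:one}]
The quotient \eqref{eq:ray} for $X=g+J$ is unchanged if $g$ and $J$ are replaced
by their independent quadratures. By \eqref{eq:nodes}, it is at most
$2\sqrt d+4\beta d\le6\beta d$.

For the lower bound, we first show that
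\begin{equation}\label{eq:markov}
\E f'(\Gamma_a)^2\le d^3\,\E f(\Gamma_{a+1})^2\qquad(\deg f<d).
\end{equation}
The Laguerre polynomials $L_j^{(a)}$ are orthogonal for $\Gamma_{a+1}$, with
squared norms $h_j=\binom{j+a}{j}$ that increase with $j$. They satisfy
\cite[Sec.~5.1]{Szego}
\[
(L_j^{(a)})'=-\sum_{i<j}L_i^{(a)},\qquad L_i^{(a)}=\sum_{l\le i}L_l^{(a-1)}.
\]
The second identity gives
$\E L_i^{(a)}(\Gamma_a)^2=\sum_{l\le i}\binom{l+a-1}{l}=h_i$. By the first, the
derivative of $L_j^{(a)}/\sqrt{h_j}$ therefore has $L^2$ norm at most $j$ under
$\Gamma_a$. Expanding $f$ in this orthonormal basis and using
$\sum_{j<d}j^2\le d^3$, we obtain \eqref{eq:markov}.

Now let $\deg p<d$, and evaluate $p$ and $p'$ at $g+J$. Gaussian integration by
parts gives
\[
\E[(\mu+g+J)p^2]=\mu\E p^2+2\vartheta\E[pp']+\E[Jp^2]
\ge\E[Jp^2]-\mu^{-1}\E p'^2.
\]
Condition on $g$ and put $f(u)=p(g+\beta u)$. The right-hand side becomes
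$a\beta\,\E f(\Gamma_{a+1})^2-\mu^{-1}\beta^{-2}\E f'(\Gamma_a)^2$, which is
nonnegative by \eqref{eq:markov}. Thus \eqref{eq:ray} is at least $-\mu$.
\end{proof}

All lower bounds in this paper rest on the following multivariate version.

\begin{theorem}\label{th:basic}
Let $U\in\R^{m\times\nu}$, and suppose that every entry of $UU^T-I_m$ has
modulus at most $\eta$, where $\eta\ge\nu^{-1/2}$. Let $d\in\mathbb N$ and
$\mu\in[m^{-1/2},1]$ satisfy
\begin{equation}\label{eq:cond}
\eta\,d^3m^{1/3}\mu^{-4/3}\le10^{-3}.
\end{equation}
Then there is a random vector $\theta\in\R^\nu$ with finite moments and the
following property. For each set $\mathcal I\subset\{1,\dots,m\}$ of at most $d$
indices, there is a bounded random vector $\theta^{\mathcal I}\simeq_d\theta$
such that, almost surely,
\begin{equation}\label{eq:local}
-\mu\le(U\theta^{\mathcal I})_i\le\mu\sqrt\nu/d\quad(i\in\mathcal I),
\qquad|\theta^{\mathcal I}|\ge\sqrt\nu/2.
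\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:basic}]
Put $\beta=d(4m/\mu)^{1/3}$ and $R=6\beta d$. The hypotheses imply
\begin{equation}\label{eq:small}
\eta dR\le\mu/100,\qquad dR\le\mu\sqrt\nu/100,\qquad\eta d^3\le10^{-3}\mu^2.
\end{equation}
Let $g\in\R^\nu$ be standard normal, and let $J_1,\dots,J_m$ be copies of
$\beta\Gamma_{1/m}$, all independent. Define
\[
\theta:=g+U^TJ.
\]

Fix $\mathcal I$. Let $U_1$, $J^1$ consist of the rows of $U$, $J$ indexed by
$\mathcal I$, and let $U_2$, $J^2$ consist of the other rows. Empty blocks are
omitted. The matrix $S=U_1U_1^T$ satisfies $\|S-I\|_2\le\eta d$. Write
$g=U_1^Th+g^\perp$, where $h\sim N(0,S^{-1})$ and $g^\perp$ is an independent
standard normal vector of $\ker U_1$. With $\vartheta=1/(1+\eta d)$, the matrix
$Z=S^{-1}-\vartheta I$ satisfies $0\preceq Z\preceq3\eta dI$. So we may write
$h=h'+Z^{1/2}h''$ with independent $h'\sim N(0,\vartheta I)$ and
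$h''\sim N(0,I)$. Then
\[
\theta=U_1^Tc+U_2^TJ^2+g^\perp,\qquad c=(h'+J^1)+Z^{1/2}h''.
\]
This is linear in the four independent blocks $h'+J^1$, $h''$, $J^2$ and
$g^\perp$. We obtain $\theta^{\mathcal I}$ by replacing them with independent
blocks that have the same moments up to degree $d$.
\begin{enumerate}
\item Replace each entry of $h'+J^1$ by its quadrature, independently. By
Lemma~\ref{le:one} with $a=1/m$ and $\mu/4$ in place of $\mu$, the new entries
lie in $[-\mu/4,R]$.
\item Do the same for $h''$. Then
$|Z^{1/2}h''|\le\sqrt{3\eta d}\cdot2d\le\mu/4$, by \eqref{eq:nodes} and
\eqref{eq:small}.
\item The sum of the entries of $J^2$ is $\beta\Gamma_a$ with $a\le1$, and it is
independent of the direction of $J^2$. Replace the sum by its quadrature and
keep the direction. The new entries are nonnegative, with sum at most $R$.
\item We have $|g^\perp|^2=2\Gamma_a$ with $a\ge(\nu-d)/2\ge20d$, independently
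of the direction of $g^\perp$. Replace $\Gamma_a$ by its quadrature and keep the
direction. Moments of odd degree remain zero, and those of even degree up to $d$
are preserved. Now $|g^\perp|^2\ge(\nu-d)/2\ge0.45\nu$.
\end{enumerate}
After these replacements, the entries of $c$ lie in $[-\mu/2,2R]$. For
$i\in\mathcal I$ we have $(Ug^\perp)_i=0$, and hence
\[
|(U\theta^{\mathcal I})_i-c_i|\le\eta(2dR+R)\le\mu/2.
\]
This gives $-\mu\le(U\theta^{\mathcal I})_i\le3R\le\mu\sqrt\nu/d$. Finally,
$g^\perp$ is orthogonal to $U_1^Tc$, and the rows of $U$ have norm at most $2$.
Therefore $|\theta^{\mathcal I}|\ge|g^\perp|-2R\ge\sqrt\nu/2$.
\end{proof}

\subsection{Limits of Upper Bound Computation by System Lifting}

A randomly oriented matrix can have a copositivity certificate of low degree
only if almost all of its eigenvalues are almost nonnegative.

\begin{theorem}\label{th:static}
Let $F_0\in\R^{n\times n}$ be diagonal with $\|F_0\|_2\le1$, and suppose that at
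least $n^{9/10}$ of its diagonal entries are at most $-n^{-1/50}$. Let
$F=VF_0V^T$, where $V$ is a uniformly distributed orthogonal matrix. Then
w.h.p., uniformly in $F_0$, we have $F\notin\cS_n^d$ for all
$2\le d\le n^{1/50}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:static}]
Put $d=\lfloor n^{1/50}\rfloor$, $\delta=n^{-1/50}$, $\mu=\delta/20$ and
$\nu=\lceil n^{9/10}\rceil$. Let $O$ consist of $\nu$ columns of $V$ with
eigenvalues at most $-\delta$, and let $U=\sqrt{n/\nu}\,O$. By \eqref{eq:JL},
w.h.p.\ we can take $\eta=C_0\sqrt{\log n/\nu}$. The left-hand side of
\eqref{eq:cond} is then of order $n^{-3/100}\sqrt{\log n}$, so
Theorem~\ref{th:basic} applies.

Let $y=b+U\theta$ with a fixed $b\in[\mu,2\mu]^n$. Take a term $y^\alpha p^2$ of
degree at most $d$, and let $\mathcal I$ be the support of $\alpha$. Its
expectation can be computed with $\theta^{\mathcal I}$ in place of $\theta$, and
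then $y^\alpha\ge0$. Hence
\begin{equation}\label{eq:pos}
\E f(y)\ge0\qquad(f\in\cP_d).
\end{equation}
Moreover, $t=|U\theta^{\mathcal I}|\ge\sqrt n/2$ and $|b|\le\delta t/5$. So,
after the replacement,
\[
y^TFy\le(-\delta+2\delta/5+\delta^2/25)t^2\le-\delta n/8.
\]
Applying this to each term of $\psi\in\cP_{d-2}$ gives
\begin{equation}\label{eq:neg}
\E[\psi(y)\,y^TFy]\le-(\delta n/8)\,\E\psi(y).
\end{equation}
Suppose that $\psi$ certifies $F\in\cS_n^d$. The polynomial
$b\mapsto\E\psi(b+U\theta)$ has the same terms of highest degree as $\psi$, so
it is nonzero at some $b\in[\mu,2\mu]^n$. By \eqref{eq:pos} it is positive
there. Then \eqref{eq:neg} contradicts \eqref{eq:pos}.
\end{proof}

\begin{corollary}\label{co:norm}
Let $H\neq0$ be a stable scalar LTI system with nonnegative impulse response.
Let $M\in\R^{n_z\times n}$ have independent $N(0,1/n)$ entries, where
$n^{9/10}\le n_z\le n$ and $n_z/n\to\varrho$. Let $G=MH$, with $H$ acting on each
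input. For every $\varepsilon\in(0,1)$, w.h.p.
\[
\gamma_{N,d}\ge(1-\varepsilon)\|G\|_2\quad\text{for all $N$ and all
$2\le d\le n^{1/50}$},
\qquad
\|G\|_{2+}\le\Bigl(\frac{1/\sqrt2+\sqrt\varrho}{1+\sqrt\varrho}
+\varepsilon\Bigr)\|G\|_2.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:norm}]
Scale $H$ to have static gain one. Then $\|H\|_2=1$, $\|G\|_2=\|M\|_2$ and
$\|G\|_{2+}\le\|M\|_{2+}$. Suppose that \eqref{eq:lmi} is negative definite with
$Q\in\cS_{Nn}^d$ and $\gamma\le(1-\varepsilon)\|M\|_2$. Substitute $w(k)=w$ and
$x(0)=(I-A)^{-1}Bw$. The terms in $P$ cancel, so
$N(\gamma^2|w|^2-|Mw|^2)$ is $\hat w^TQ\hat w$ plus a sum of squares. Hence
\[
F:=(1-\varepsilon)^2I-M^TM/\|M\|_2^2\in\cS_n^d.
\]
The law of $F$ is orthogonally invariant, and $\|F\|_2\le1$. The
$\lceil n^{9/10}\rceil$ largest singular values of $M$ tend to $1+\sqrt\varrho$
in probability; see \cite[Chs.~3, 5]{BS} for $\varrho>0$ and \cite[Sec.~7.3]{V}
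for $\varrho=0$. Conditionally on the spectrum, Theorem~\ref{th:static}
therefore excludes $F\in\cS_n^d$ w.h.p.

For the second claim, $\|M\|_{2+}$ is the maximum of $u^TMw$ over unit vectors
$u$ and $w\ge0$. The Sudakov--Fernique inequality compares this process with
$(g^Tu+g'^Tw)/\sqrt n$, where $g,g'$ are independent standard normal vectors
\cite[Sec.~7.3]{V}. It gives $\E\|M\|_{2+}\le\sqrt{n_z/n}+1/\sqrt2$. Gaussian
concentration completes the proof.
\end{proof}

For $\varrho=0$ the relaxations thus miss by the factor $\sqrt2$, which is the
largest possible.

\section{Stability Analysis of RNN with ReLU}

\subsection{Basics of RNN and SOS Certificates}

We consider RNNs of the form used in the numerical example of \cite{E1}:
\begin{equation}\label{eq:rnn}
x(k+1)=\Win w(k)+v(k),\qquad w(k)=\Phi(x(k)),\qquad x(0)=0.
\end{equation}
Here $x(k)\in\R^n$ and $\Phi(x)_i=\max(x_i,0)$. The \emph{gain} is the least
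$\gamma$ such that $\|x_\tau\|_2\le\gamma\|v_\tau\|_2$ for all $v$ and $\tau$. A
second input inside $\Phi$, as in \cite{E1}, can be absorbed into $v$ and does
not affect finite-gain stability.

The relation $w=\Phi(x)$ says that $x=w-q$ with $w,q\ge0$ and $w_iq_i=0$ for all
$i$. We call such a pair $(w,q)$ \emph{complementary}. Let $\xi$ collect
indeterminates $w(k),q(k)$ for $k=0,\dots,N$, and define
\[
x(k):=w(k)-q(k),\qquad v(k):=x(k+1)-\Win w(k).
\]
Let $\cG$ be the set of $\xi$ whose $N+1$ pairs are complementary. Its points
are exactly the $N$-step trajectories with arbitrary initial state. Let
$\cP_d^\Phi$ be the sum of $\cP_d$ and the ideal generated by all
$w_i(k)q_i(k)$.

\begin{definition}\label{de:cert}
An \emph{SOS certificate} of gain $\gamma>0$, lifting order $N$ and degree
$d\ge2$ consists of polynomials $V(w,q)$ and $\psi(\xi)$ such that
\begin{enumerate}
\item $V(0,0)=0$, and $V\ge0$ on complementary pairs;
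\item $\psi\in\cP_{d-2}^\Phi$, and $\psi>0$ on $\cG\setminus\{0\}$;
\item $\psi\Delta\in\cP_d^\Phi$, where
\[
\Delta:=\sum_{k=0}^{N-1}\bigl(\gamma^2|v(k)|^2-|x(k+1)|^2\bigr)
+V(w(0),q(0))-V(w(N),q(N)).
\]
\end{enumerate}
\end{definition}

A certificate gives $\Delta\ge0$ on $\cG$. Summing over blocks of length $N$ and
using causality shows that the gain is at most $\gamma$.

The usual quadratic constraints for ReLU lie in $\cP_2^\Phi$. This holds for
multipliers in $\PSD+\NN$ by definition. It holds for the small-gain constraint
$x_i^2-w_i^2=q_i^2-2w_iq_i$. It also holds for the slope constraints
$-(w_i-w_j)(q_i-q_j)$, at equal or different times, which underlie the
Zames--Falb multipliers.

\subsection{Losslessness of the Copositive Condition}

Without a restriction on the degree, certificates exist for every stable
network. The next theorem is a recurrent counterpart of the exact completely
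positive formulation for feedforward networks in \cite{Brown}.

\begin{theorem}\label{th:lossless}
Suppose that \eqref{eq:rnn} has gain at most $\gamma_0$ and that
$\|\Win\|_2\le L$, where $L\ge1$. There are $N$, $c$ and $\gamma$, depending only
on $\gamma_0$ and $L$, with the following property. For $V=c|w-q|^2$ and some
$\lambda>0$, the quadratic form $\Delta+\lambda\sum_kw(k)^Tq(k)$ is positive for
all nonzero $\xi\ge0$. In particular, there is an SOS certificate of gain
$\gamma$, lifting order $N$ and some degree.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:lossless}]
Impulse inputs show that every free response $x^\circ$ satisfies
$\sum_{j\ge k}|x^\circ(j)|^2\le\gamma_0^2|x^\circ(k)|^2$. Hence
\[
N|x^\circ(N)|^2\le\gamma_0^2\sum_{k<N}|x^\circ(k)|^2\le\gamma_0^4|x^\circ(0)|^2.
\]
Take $N=\lceil4\gamma_0^4\rceil$ and $c=4\gamma_0^2+2$. A forced response with
the same initial state satisfies
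$|x(k)-x^\circ(k)|^2\le NL^{2N}\sum_{j<N}|v(j)|^2$ for $k\le N$. Therefore, on
$\cG$,
\[
\sum_{k=1}^N|x(k)|^2+c|x(N)|^2\le(c-1)|x(0)|^2+2(N+c)NL^{2N}\sum_{j<N}|v(j)|^2.
\]
With $\gamma^2=2(N+c)NL^{2N}+1$ we get $\Delta>0$ on $\cG\setminus\{0\}$. On the
unit simplex, $\sum_kw(k)^Tq(k)$ is nonnegative and vanishes only on $\cG$.
Compactness provides $\lambda$. P\'olya's theorem then gives a certificate with
$\psi=(\sum_i\xi_i)^r$.
\end{proof}

\subsection{The Threshold for SOS Certificates}

From now on, $W\in\R^{n\times n}$ has independent $N(0,1/n)$ entries and
\begin{equation}\label{eq:ens}
\Win=\sigma W-\kappa ee^T,\qquad\sigma>0,\quad\kappa\ge0,
\end{equation}
with $\sigma$ and $\kappa$ fixed. The weights are thus independent
$N(-\kappa/n,\sigma^2/n)$ variables. A negative mean models inhibition; cf.\
\cite{KS}. In the rest of the paper, $C$ denotes constants that depend only on
$\sigma$ and $\kappa$. Our main result is the following.

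\begin{theorem}\label{th:main}
Consider the RNN \eqref{eq:rnn} with weights \eqref{eq:ens}.
\begin{enumerate}
\item[(i)] If $\sigma<1/\sqrt2$, then w.h.p.\ there is an SOS certificate with
$N=1$, $d=2$ and $\gamma\le C$.
\item[(ii)] If $\sigma>1/\sqrt2$, then w.h.p.\ every SOS certificate of degree
$d\le n^{1/50}$, of any lifting order, has $\gamma>n^{1/50}$.
\end{enumerate}
\end{theorem}

The properties of $W$ that we need are collected in the next lemma, which is
proved in the appendix. We put $W_s=(W+W^T)/2$ and $W_a=(W-W^T)/2$.

\begin{lemma}\label{le:rm}
Fix $\delta>0$. Each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] $\|W\|_2\le3$.
\item[(b)] $|u^*Wu|+|e^Tu|^2/\sqrt2\le(\sqrt2+\delta)|u|^2$ for all
$u\in\mathbb C^n$.
\item[(c)] Let $\sigma>1/\sqrt2$ and $\nu=\lceil n^{19/20}\rceil$. There is
$O\in\R^{n\times\nu}$ with orthonormal columns such that
$\|(I-\sigma W_s)O\|_2\le C\nu/n$ and $|O^Te|^2\le2\nu/n$. Moreover, all entries
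of $UU^T-I_{2n}$ have modulus at most $C\sqrt{\log n/\nu}$, where
\[
U=\sqrt{\frac n\nu}\begin{bmatrix}O\\-\sqrt2\,W_aO\end{bmatrix}.
\]
\item[(d)] $u^TWw\le0.92+(e^Tu+e^Tw)/2$ for all unit vectors $u,w\ge0$.
\item[(e)] For an $\varepsilon>0$ depending only on $\delta$, we have
$u^TWw\le\delta$ and $u^TW\Phi(Ww-ce)\le\delta$ for all $c\ge0$ and all unit
vectors $u,w\ge0$ with $e^Tu\le\varepsilon$ and $e^Tw\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Choose $a\in(\sqrt2\sigma,1)$. By Lemma~\ref{le:rm}(b),
$\sigma|u^*Wu|<a|u|^2$ for $u\ne0$. Apply the KYP lemma \cite{Rantzer} to the unit
delay with state $w(0)$ and input $w(1)$. It gives a symmetric $P$ such that
\[
a|w(1)|^2-\sigma w(1)^TWw(0)+\Pi,\qquad\Pi:=w(0)^TPw(0)-w(1)^TPw(1),
\]
is a positive semidefinite form. Setting $w(1)=0$ shows that $P\succeq0$. Modulo
the ideal,
\begin{equation}\label{eq:energy}
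|w(1)|^2=w(1)^Tx(1)=\sigma w(1)^TWw(0)-\kappa\,(e^Tw(1))(e^Tw(0))+w(1)^Tv(0).
\end{equation}
The product $(e^Tw(1))(e^Tw(0))$ lies in $\cP_2$. Hence
$w(1)^Tv(0)-(1-a)|w(1)|^2+\Pi\in\cP_2^\Phi$. Completing the square gives
\[
(1-a)^{-2}|v(0)|^2-|w(1)|^2+2(1-a)^{-1}\Pi\in\cP_2^\Phi.
\]
Put $L=3\sigma+\kappa$. Multiply this by $2L^2$, and add the positive
semidefinite form $2|v(0)|^2+2L^2|w(0)|^2-|x(1)|^2$. The result is a certificate
with
\[
\psi=1,\qquad\gamma^2=2+\frac{2L^2}{(1-a)^2},\qquad
V=2L^2\Bigl(|w|^2+\frac{2w^TPw}{1-a}\Bigr).\qedhere
\]
\end{proof}

For $\kappa=0$ this proof uses only the sector condition $|w|^2\le w^Tx$, so it
is the circle criterion.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Assume that Lemma~\ref{le:rm}(a) and (c) hold and that $n$ is large. Suppose
there is a certificate with $d=\lfloor n^{1/50}\rfloor$ and $\gamma\le n^{1/50}$.

\emph{Step 1: constant signals.} Substitute $w(k)=w$ and $q(k)=q$ for all $k$.
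The terms in $V$ cancel. In the variables $\xi=(w,q)$ we obtain
\begin{equation}\label{eq:staticcert}
\psi\in\cP_{d-2}^\Phi,\qquad-\psi F\in\cP_d^\Phi,\qquad
F:=|w-q|^2-\gamma^2|w-q-\Win w|^2,
\end{equation}
where $\psi$ is nonzero at some complementary pair. We shall construct a linear
functional $\PE$ that is nonnegative on $\cP_d^\Phi$ and has $\PE[\psi F]>0$.

\emph{Step 2: an approximate equilibrium.} Apply Theorem~\ref{th:basic} to the
matrix $U$ of Lemma~\ref{le:rm}(c), with $m=2n$, $\mu=n^{-1/20}$ and $2d$ in
place of $d$. This is allowed because the left-hand side of \eqref{eq:cond} is
of order $n^{-3/200}\sqrt{\log n}$. For a fixed $b=(b_1,b_2)\in[\mu,2\mu]^{2n}$,
put
\[
w_0=\sqrt{n/\nu}\,O\theta,\quad q_0=-\sigma W_aw_0,\quad
\bw=b_1+w_0,\quad\bq=\frac\sigma{\sqrt2}b_2+q_0.
\]
Then $(\bw,\sqrt2\,\bq/\sigma)=b+U\theta$. Define also $\ba=\bw+\bq$ and
$\bar v=\bw-\bq-\Win\bw$.

For a set $T$ of at most $d$ neurons, let $\E_T$ denote expectation with
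$\theta$ replaced by $\theta^{\mathcal I}$, where $\mathcal I=T\cup(n+T)$. Then
$\E_T=\E$ on polynomials in $(\bw,\bq)$ of degree at most $d$. Under $\E_T$ we
have $t:=|w_0|\ge\sqrt n/2$ and, almost surely,
\begin{equation}\label{eq:as}
\bw_i,\bq_i\ge0\ \ (i\in T),\qquad|\ba|^2\ge t^2/2,\qquad
|\bar v|^2+|\bw^T\bq|+\sum_{i\in T}\ba_i^2\le C\mu t^2.
\end{equation}
Indeed, \eqref{eq:local} gives the signs and
$\sum_{i\in T}\ba_i^2\le C\mu^2n$. Next, $|b|\le C\mu t$ and
$|q_0|\le3\sigma t$, while $w_0^Tq_0=0$ because $W_a$ is skew-symmetric. This
gives the bounds on $|\ba|$ and $\bw^T\bq$. Finally,
\[
w_0-q_0-\Win w_0=(I-\sigma W_s)w_0+\kappa(e^Tw_0)e
\]
has squared norm at most $C(\nu/n)t^2\le C\mu t^2$, which bounds $\bar v$.

\emph{Step 3: rounding.} Regard $\bw,\bq$ as indeterminates, introduce
$\zeta_1,\dots,\zeta_n$, and set
\[
w=\bw+\zeta,\qquad q=\bq-\zeta.
\]
The equation $w_iq_i=0$ becomes
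\begin{equation}\label{eq:red}
\zeta_i^2=\bw_i\bq_i+(\bq_i-\bw_i)\zeta_i.
\end{equation}
Modulo these equations, every polynomial $f(\bw,\bq,\zeta)$ has a unique
remainder that is multilinear in $\zeta$. Let $Kf$ be the part of this remainder
that is free of $\zeta$. The operator $K$ does not raise degrees, vanishes on
the ideal, and is linear over polynomials in $(\bw,\bq)$. It is multiplicative
on factors that involve disjoint sets of the $\zeta_i$. From \eqref{eq:red},
\[
K\zeta_i=0,\qquad K\zeta_i^2=\bw_i\bq_i,\qquad
K\zeta_i^4=\bw_i\bq_i(\bw_i^2-\bw_i\bq_i+\bq_i^2).
\]
If $\bw_i,\bq_i\ge0$, then $K$ acts on $\zeta_i$ as expectation under the
probability law of mean zero on the roots $\{\bq_i,-\bw_i\}$ of \eqref{eq:red}.
Under this law, $(w_i,q_i)$ equals $(\ba_i,0)$ or $(0,\ba_i)$, and
$|\zeta_i|\le\ba_i$. We define
\[
\PE f:=\E\,(Kf)(\bw,\bq).
\]

Consider a term $\xi^\alpha p^2$ of degree at most $d$, where $\xi^\alpha$ is a
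monomial in $(w,q)$ and $p$ is any polynomial in $(\bw,\bq,\zeta)$. Let $B$ be
the set of neurons that occur in $\xi^\alpha$. Reducing by \eqref{eq:red} for
$i\notin B$, we may assume that
\[
p=\sum_Sp_S\prod_{i\in S}\zeta_i.
\]
Here $S$ runs over sets disjoint from $B$ with at most $\deg p$ elements, and
$p_S$ involves $\zeta_i$ only for $i\in B$. Since $K\zeta_i=0$, the cross terms
vanish:
\begin{equation}\label{eq:ES}
K(\xi^\alpha p^2)=\sum_Sf_S,\qquad
f_S:=K(\xi^\alpha p_S^2)\prod_{i\in S}\bw_i\bq_i.
\end{equation}
The degree of $f_S$ is at most that of $\xi^\alpha p^2$. The set $B\cup S$ has at
most $d$ elements, and $f_S\ge0$ whenever $\bw_i,\bq_i\ge0$ for $i\in B\cup S$.
Hence $\E f_S=\E_{B\cup S}f_S\ge0$. We conclude that
\begin{equation}\label{eq:pepos}
\PE[\xi^\alpha p^2]\ge0.
\end{equation}
In particular, $\PE$ is nonnegative on $\cP_d^\Phi$.

\emph{Step 4: the rounding error.} Now let $\xi^\alpha p^2$ have degree at most
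$d-2$. For $i\in B$, the argument of Step 3 with the extra factor
$\ba_i^2-\zeta_i^2$ gives
\[
\PE[\xi^\alpha p^2\zeta_i^2]\le\sum_S\E[f_S\ba_i^2].
\]
For $i\notin B$, write $p=p_0+p_1\zeta_i$ with $p_0,p_1$ free of $\zeta_i$. By
\eqref{eq:pepos} applied to $(p_0-p_1\zeta_i)\zeta_i$,
\begin{align*}
\PE[\xi^\alpha p^2\zeta_i^2]
&\le2\PE[\xi^\alpha p_0^2\zeta_i^2]+2\PE[\xi^\alpha p_1^2\zeta_i^4]\\
&=2\sum_{S\not\ni i}\E[f_S\bw_i\bq_i]
+2\sum_{S\ni i}\E[f_S(\bw_i^2-\bw_i\bq_i+\bq_i^2)].
\end{align*}
Sum over $i$, and evaluate the terms containing $f_S$ under $\E_{B\cup S}$. There
$f_S\ge0$, and $\bw_i\bq_i\ge0$ for $i\in B\cup S$. We obtain
\begin{equation}\label{eq:err}
\PE[\xi^\alpha p^2|\zeta|^2]\le
2\sum_S\E_{B\cup S}\Bigl[f_S\Bigl(\bw^T\bq+\sum_{i\in B\cup S}\ba_i^2\Bigr)\Bigr].
\end{equation}

\emph{Step 5: contradiction.} Modulo the ideal, $|w-q|^2=|w+q|^2=|\ba|^2$. Also
$w-q-\Win w=\bar v+(2I-\Win)\zeta$. Thus
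$2|\bar v|^2+C|\zeta|^2-|w-q-\Win w|^2$ is a sum of squares of linear forms. By
\eqref{eq:ES}, \eqref{eq:pepos}, \eqref{eq:err} and then \eqref{eq:as},
\[
\PE[\xi^\alpha p^2F]\ge
\sum_S\E_{B\cup S}\bigl[f_S\,t^2(1/2-C\gamma^2\mu)\bigr]
\ge\sum_S\E f_S=\PE[\xi^\alpha p^2].
\]
The second inequality holds for large $n$, since $\gamma^2\mu\le n^{-1/100}$ and
$t^2\ge n/4$. Summing over the terms of $\psi$ gives
$\PE[\psi F]\ge\PE\psi\ge0$ for every $b\in[\mu,2\mu]^{2n}$.

At a complementary pair $(\bw,\bq)$, the law in Step 3 has $\zeta=0$, so
$K\psi=\psi$ there. Hence $K\psi$ is a nonzero polynomial. Comparing terms of
highest degree, we see that $b\mapsto\PE\psi$ is a nonzero polynomial too. For
some $b\in[\mu,2\mu]^{2n}$ we therefore have $\PE[\psi F]\ge\PE\psi>0$. This
contradicts \eqref{eq:staticcert}.
\end{proof}

\begin{remark}
The proof uses a certificate only through \eqref{eq:staticcert}, with $\psi$
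nonzero at one complementary pair. It therefore also covers multipliers that act
on part of $\xi$, and storage functions of several past samples, which arise
from finite impulse response multipliers. It does not cover tests that enumerate
all $2^n$ activation patterns.
\end{remark}

\subsection{Stable Networks Beyond the Threshold}

We finally show that the threshold $1/\sqrt2$ is not a stability boundary.

\begin{theorem}\label{th:true}
There is a function $\kappa_0(\sigma)<\infty$ with the following property. If
$\sigma\le3/4$ or $\kappa\ge\kappa_0(\sigma)$, then w.h.p.\ the gain of the RNN
\eqref{eq:rnn} with weights \eqref{eq:ens} is at most $C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:true}]
Since $\|\Win\|_2\le3\sigma+\kappa$, it suffices to bound the gain from $v$ to
$w$.

Let $\sigma\le3/4$. For $w_\tau\ne0$, put $r=\|e^Tw_\tau\|_2/\|w_\tau\|_2$. Apply
Lemma~\ref{le:rm}(d) with the Cauchy--Schwarz inequality, and
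Lemma~\ref{le:rm}(b) for $\delta=0.01$ with Parseval's identity. They give
\[
\sum_kw_\tau(k+1)^TWw_\tau(k)\le
\min\Bigl\{0.92+r,\ \sqrt2+0.01-\frac{r^2}{\sqrt2}\Bigr\}\|w_\tau\|_2^2.
\]
The minimum is at most $1.32$: use the first entry if $r\le0.4$ and the second
otherwise. Summing \eqref{eq:energy} over time, we get
$\|w_\tau\|_2^2\le0.99\|w_\tau\|_2^2+\|w_\tau\|_2\|v_\tau\|_2$. Hence
$\|w_\tau\|_2\le100\|v_\tau\|_2$.

Now let $\sigma$ be arbitrary. Take $\varepsilon$ from Lemma~\ref{le:rm}(e) for
$\delta=1/(18\sigma^3)$, and let $\kappa\ge\kappa_0:=3\sigma/\varepsilon^2$. Call
$w\ge0$ \emph{thin} if $e^Tw\le\varepsilon|w|$. Along a free response with any
initial state, $|w(k+1)|\le3\sigma|w(k)|$ and
\[
|w(k+1)|^2=\sigma w(k+1)^TWw(k)-\kappa\,(e^Tw(k+1))(e^Tw(k)).
\]
If neither $w(k)$ nor $w(k+1)$ were thin, the right-hand side would be negative.
So $w(j)$ is thin for some $j\in\{0,1\}$, and so is $w(j+1)$ or $w(j+2)$. In the
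first case, Lemma~\ref{le:rm}(e) gives $|w(j+1)|\le\sigma\delta|w(j)|$. In the
second, it gives $|w(j+2)|\le\sigma^2\delta|w(j)|$. In both cases
$|w(3)|\le9\sigma^3\delta|w(0)|=|w(0)|/2$. The update map is
$(3\sigma+\kappa)$-Lipschitz, so a forced response satisfies
\[
|w(k+3)|\le|w(k)|/2+C\bigl(|v(k)|+|v(k+1)|+|v(k+2)|\bigr),
\]
with all signals zero at negative times. This gives
$\|w_\tau\|_2\le C\|v_\tau\|_2$.
\end{proof}

Take any $\sigma>1/\sqrt2$ with $\kappa\ge\kappa_0(\sigma)$, or take
$\sigma\in(1/\sqrt2,3/4]$ with $\kappa=0$. By Theorems~\ref{th:lossless} and
\ref{th:true}, w.h.p.\ a copositive condition of bounded lifting order proves a
bounded gain. By Theorem~\ref{th:main}, every gain bound from an SOS certificate
of degree at most $n^{1/50}$ exceeds the true gain by a factor of at least
$n^{1/50}/C$.

\section{Conclusion and Future Works}

We determined the threshold up to which SOS certificates of degree at most
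$n^{1/50}$ prove a dimension-free gain for the Gaussian RNNs \eqref{eq:rnn},
\eqref{eq:ens}. It is reached at degree two without lifting, although the
networks can remain stable far beyond it. We also showed that these relaxations
asymptotically gain nothing from nonnegative inputs for the Gaussian systems of
Corollary~\ref{co:norm}. Two questions remain open.

\paragraph{1) The degree.}
Our results are asymptotic. The exponent $1/50$ is not optimized, and the
estimates say nothing about networks of moderate size. We do not know whether the
lower bounds persist up to degrees proportional to $n$.

\paragraph{2) Infeasibility.}
Theorem~\ref{th:main}(ii) bounds the certified gain from below. It does not
exclude a certificate of low degree with a still larger finite gain. Excluding
this by our method would require a rounding that keeps the network equation
exact.

\appendix
\section*{Appendix: Proof of Lemma~\ref{le:rm}}

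Part (a) is the standard bound on the norm of a Gaussian matrix
\cite[Sec.~7.3]{V}.

\medskip\noindent(b) By orthogonal invariance, we may replace $e$ by the first
coordinate vector $e_1$. For a complex number $\omega$ with $|\omega|=1$, put
$H=(\omega W+\bar\omega W^T)/2$. By (a), $H$ is $3$-Lipschitz in $\omega$. Using
a finite net on the circle, it thus suffices to show, for fixed $\omega$ and
$\rho>\sqrt2$, that $H+e_1e_1^T/\sqrt2\prec\rho I$ w.h.p.

Let $H'$ be $H$ without its first row and column, and let $h$ be the first
column of $H$ without its first entry. Then $H'$ is a Hermitian Wigner matrix
with off-diagonal variance $1/(2n)$. Its spectral distribution tends to the
semicircle law on $[-\sqrt2,\sqrt2]$, and its largest eigenvalue tends to
$\sqrt2$ \cite[Chs.~2, 5]{BS}. The entries of $h$ are independent of each other
and of $H'$, with mean zero and variance $1/(2n)$. Hence, in probability,
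\[
h^*(\rho I-H')^{-1}h=\frac1{2n}\operatorname{trace}(\rho I-H')^{-1}+o(1)
\ \to\ \frac{\rho-\sqrt{\rho^2-2}}2<\frac1{\sqrt2}.
\]
Since $H_{11}\to0$, the Schur complement
$\rho-1/\sqrt2-H_{11}-h^*(\rho I-H')^{-1}h$ is positive w.h.p.

\medskip\noindent(c) The matrices $W_s$ and $W_a$ are independent. The
eigenvector matrix of $W_s$ can be taken uniformly distributed and independent
of the eigenvalues. Let $O$ consist of the eigenvectors for the $\nu$
eigenvalues closest to $1/\sigma$. The Kolmogorov distance between the spectral
distribution of $W_s$ and the semicircle law on $[-\sqrt2,\sqrt2]$ is of order
at most $n^{-1/4}$ in probability \cite[Ch.~8]{BS}. This is $o(\nu/n)$, and the
semicircle density is positive at $1/\sigma<\sqrt2$. So the selected eigenvalues
lie within $C\nu/n$ of $1/\sigma$ w.h.p., which is the first claim.

The rows of $U$ are $\sqrt{n/\nu}\,c_i^TO$, where $c_i=e_i$ and
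$c_{n+i}=\sqrt2\,W_ae_i$ for the coordinate vectors $e_1,\dots,e_n$. The entries
of $\sqrt2\,W_a$ above the diagonal are independent $N(0,1/n)$ variables.
Gaussian tail bounds and Bernstein's inequality show that the Gram matrix of the
$c_i$ differs from $I_{2n}$ by at most $C\sqrt{\log n/n}$ in each entry w.h.p.
Condition on $W_a$ and apply \eqref{eq:JL} to $c_1,\dots,c_{2n}$ and $e$. This
gives the other two claims.

\medskip\noindent(d) For unit vectors,
$\|uw^T-u'w'^T\|_F^2\le|u-u'|^2+|w-w'|^2$. The Sudakov--Fernique inequality for
processes with equal means \cite[Thm.~2.2.3]{AT} therefore gives
\[
\E\max_{u,w}\Bigl(u^TWw-\frac{e^Tu+e^Tw}2\Bigr)
\le2\,\E\max_u\Bigl(\frac g{\sqrt n}-\frac e2\Bigr)^Tu
\le2\bigl(\E\max(g_1-\tfrac12,0)^2\bigr)^{1/2}<0.916.
\]
Here $g$ is standard normal and the maxima run over nonnegative unit vectors. The
first maximum is $1$-Lipschitz in $W$, so Gaussian concentration proves the
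claim.

\medskip\noindent(e) Call a vector \emph{sparse} if it has at most
$\varepsilon n$ nonzero entries. Let $w\ge0$ be a unit vector with
$e^Tw\le\varepsilon$. Setting its entries below $n^{-1/2}$ to zero leaves a
sparse vector within distance $\sqrt\varepsilon$. The sparse vectors of the unit
ball have a $\sqrt\varepsilon$-net of size at most
$\binom n{\lfloor\varepsilon n\rfloor}(3/\sqrt\varepsilon)^{\varepsilon n}$.

On the event (a), for $u,w$ in the unit ball, both expressions in (e) are
$9$-Lipschitz in each of $u$, $w$ and $c$. The second vanishes for
$c\ge3\sqrt n$. For small $\varepsilon$, it is thus enough to prove the bound
$\delta/2$ for $u,w$ in the net and for $c$ in a $\sqrt\varepsilon$-grid of
$[0,3\sqrt n]$.

Fix such $u$, $w\ne0$ and $c$. The variable $u^TWw$ is centered Gaussian with
variance at most $1/n$. Put $\hat w=w/|w|$ and $y=\Phi(Ww-ce)$. Then
\[
u^TWy=(u^TW\hat w)(\hat w^Ty)+u^TW(I-\hat w\hat w^T)y.
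\]
Given $Ww$, the last term is centered Gaussian with variance at most $|y|^2/n$.
On the event (a) we have $|y|\le3$. Hence the probability that (a) holds and one
of the two expressions exceeds $\delta/2$ is at most $4\exp(-n\delta^2/288)$. For
sufficiently small $\varepsilon$, a union bound over the net and the grid
completes the proof. \qed

\end{document}
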